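\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Clearing Regular Markets With Buying Rights:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the market of Loebl, Jedli\v{c}kov\'a and \v{C}ern\'y, in which a scarce indivisible good can be bought only together with a tradable right. Their main theorem states that, for valid endowments, an approximate equilibrium with equal prices of the good and the right can be computed efficiently. Its proof tacitly uses two further properties, which together we call regularity: marginal utilities do not increase, and demand at the opening price covers the supply. We give (i) a short proof that in a valid regular market an \emph{exact} equilibrium with equal prices is found in $O(n^2\log V)$ steps, for $n$ buyers and $V$ items, by selecting the $V$ largest marginal utilities, (ii) a short proof of the guarantees of the original auction under the same assumptions, and (iii) two examples showing that neither part of regularity can be dropped. In particular, the theorem is false under its literal hypotheses.
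\end{abstract}

\noindent\textbf{Keywords:} buying rights, rationing, market equilibrium, uniform-price auction

\section{Introduction}

When an essential good is in short supply, a free market tends to deliver it to the wealthiest buyers. An authority that cannot hand out the good itself can still hand out rights to buy it. If the rights are tradable, a buyer who takes more than its share must compensate those who take less. To run such a scheme, one needs prices at which both the good and the rights clear.

Loebl, Jedli\v{c}kov\'a and \v{C}ern\'y \cite{LJC} approximate these prices by an ascending auction. Their analysis takes seven lemmas and follows an auxiliary currency through iterations, rounds and outbids. Our starting point is that, under their assumptions on endowments, no buyer wants to spend even half of its money at any relevant price. Budgets can therefore be ignored. What is left is a sale of identical items, and with diminishing marginal utilities such a sale clears at the lowest winning bid.

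\subsection{Preliminaries}

We keep the terminology of \cite{LJC}. A \emph{Market} has three commodities: indivisible \emph{Good}, indivisible \emph{Right} and divisible \emph{Money}. Sellers bring $V$ items of Good. The $n$ buyers bring $m$ units of Money and receive $V$ items of Right in total. Each buyer must finish with an item of Right for every item of Good it holds, and such a pair is called a \emph{Couple}. In \emph{restricted} trading, income from Right may not pay for Good in the same Market.

The main theorem of \cite{LJC}, Theorem~1 there, makes four assertions about the auction, for $0<\epsilon<1$ and \emph{valid} endowments (Definition~\ref{def.valid} below):
\begin{enumerate}
\item it runs in $O(n^2\log V\,(1+\log_{1+\epsilon}m))$ steps;
\item each trader's basket is feasible, and its price falls short of the price of the trader's endowment by less than $1$;
\item Good and Right end with the same price;
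\item at the final prices, each trader obtains at least a $1-\epsilon$ fraction of its best feasible utility.
\end{enumerate}

\subsection{Main Contributions}

Two hypotheses of this theorem have to be read more strongly than they are printed. \emph{First,} utilities for Good are only required to be subadditive, but the binary search in \cite[Lemma~5]{LJC} relies on diminishing marginal utilities. \emph{Second,} \cite[Lemma~2]{LJC} infers that every buyer wants its whole share at the opening price. This requires a bound on the value of each item of the share, whereas validity bounds only the average. We call a Market \emph{regular} if marginal utilities do not increase and the total demand at the opening price covers the supply. If either condition is omitted, assertions 3 and 4 can be unattainable by any algorithm (\textbf{Theorem~\ref{thm.false}}). So the literal statement is false, and we prove it for valid regular Markets.

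Our main proof is in Section~\ref{sec.alg} and uses two short lemmas. It shows that a simpler algorithm meets all four assertions in every valid regular Market, with no loss of utility and in $O(n^2\log V)$ steps (\textbf{Theorem~\ref{thm.main}}). One output serves both restricted and unrestricted trading.

The theorem of \cite{LJC} may also be viewed as a statement about one particular auction. In Section~\ref{sec.auction} we derive that statement from the first of our lemmas (\textbf{Theorem~\ref{thm.auction}}), again for valid regular Markets. There, indifferent buyers choose to buy, and assertion 2 counts each item at the price it carries in the auction.

\section{Related Work}

The mechanism and the notion of Couple come from Jedli\v{c}kov\'a, Loebl and Sychrovsk\'y \cite{JLS}, who analyze an earlier version of the auction with ratio $1-2\epsilon$. That analysis and its refinement in \cite{LJC} are the only earlier proofs we know of. Both follow the auction approach to linear exchange markets of Garg and Kapoor \cite{GK}. Traders who plan over many Markets are the subject of \cite{SCL}.

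Our ingredients are not new. The inequality of Lemma~\ref{l.half} appears in step (4) of the proof of \cite[Lemma~7]{LJC}, and earlier in \cite{JLS}, where it bounds the loss from overpaying at the end of the auction. Our contribution is to apply it at the outset, which removes both the budget and the trading restriction. Selling identical items to the highest marginal bids at one price is the classical uniform-price auction; see \cite{K}. Selection from sorted lists was solved optimally by Frederickson and Johnson \cite{FJ}. We use a slower folklore form of the block method described in \cite[Section~4.2]{KKZZ}, and include its proof. That markets with indivisible goods may lack equilibria is also well known \cite{KC}; our examples show that validity does not prevent this.

\section{Market Model}

Let $S$ be the set of sellers and $B$ the set of buyers, with $n=|B|$. Seller $s$ owns $G_s$ items of Good. Buyer $b$ owns $M_b$ units of Money and $R_b$ items of Right, and has a Claim $D_b$. We have
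\[
\sum_{s\in S}G_s=\sum_{b\in B}R_b=V\ge1,\qquad \sum_{b\in B}M_b=m .
\]
Utility for Money is linear in \cite{LJC}. We scale each trader's utility so that a unit of Money is worth $1$, which affects neither optimality nor approximation ratios.

\begin{definition}[Utilities and bids]
The utility of $x$ items of Good and $y$ units of Money is $y$ for a seller and $v_b(x)+y$ for buyer $b$, where $v_b:[0,\infty)\to[0,\infty)$ is non-decreasing and subadditive. The \emph{bids} of $b$ are its marginal utilities
\[
\delta_b(j)=v_b(j)-v_b(j-1),\qquad j=1,\dots,V .
\]
\end{definition}

\begin{definition}[Solution]
Let Good, Right and Money have prices $p\ge0$, $q\ge0$ and $1$. A basket drawn from the total endowment is \emph{feasible} for a trader if it costs no more than that trader's endowment and, for a buyer, contains at least as much Right as Good. A basket of buyer $b$ with $x$ items of Good is \emph{restricted} if $px\le M_b$. A \emph{solution} consists of prices and disjoint feasible baskets, one for each trader.
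\end{definition}

Write $c=p+q$ for the price of a Couple. A feasible basket of $b$ with $z$ items of Good contains at most $M_b+qR_b-cz$ units of Money. Hence no feasible basket of $b$ has utility above
\begin{equation}\label{eq.U}
U_b=M_b+qR_b+\max_{z\in\{0,\dots,V\}}\bigl(v_b(z)-cz\bigr).
\end{equation}
Likewise, no feasible basket of seller $s$ has utility above $pG_s$.

\section{Exact Algorithm for Solving the Market}\label{sec.alg}

Rank the $nV$ bids $\delta_b(j)$ by decreasing value, breaking ties by a fixed order of the buyers and then by increasing $j$. The first $V$ bids are \emph{winning}. The algorithm gives one Couple to each winning bid. To avoid listing the bids, it awards them in blocks.

\medskip\noindent
\textbf{Selection.} Start with $x_b=0$ for all $b$. While $k=V-\sum_b x_b$ is positive, perform the following \emph{round}: put $h=\lceil k/n\rceil$, find the buyer $b$ whose bid $\delta_b(x_b+h)$ ranks highest, and increase its $x_b$ by $h$. The compared bids exist because $x_b+h\le x_b+k\le V$.

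\medskip\noindent
\textbf{Prices.} Put $c=\min\{\delta_b(x_b):x_b>0\}$ and $p=q=c/2$.

\medskip\noindent
\textbf{Baskets.} Buyer $b$ receives $x_b$ Couples and $M_b+qR_b-cx_b$ units of Money. Seller $s$ receives $pG_s$ units of Money.

\subsection{Analysis of the Algorithm}

An arithmetic operation, a comparison or an evaluation of a utility counts as one step. As in \cite{LJC}, the final payout to the sellers is not counted. We write $\log V$ for $\log_2\max\{V,2\}$.

\begin{definition}[Valid and regular Markets]\label{def.valid}
A Market is \emph{valid} \cite[Definition~3]{LJC} if every buyer $b$ satisfies
\begin{itemize}
\item[(V1)] $M_b>4R_b$;
\item[(V2)] $v_b(x)\ge2x$ for $x\le R_b$;
\item[(V3)] $v_b(x)<x$ for $x\ge M_b/2$, and $v_b(x)=v_b(D_b)$ for $x\ge D_b$.
\end{itemize}
It is \emph{regular} if
\begin{itemize}
\item[(A)] $\delta_b(1)\ge\dots\ge\delta_b(V)$ for every buyer $b$;
\item[(B)] at least $V$ of the $nV$ bids are at least $2$.
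\end{itemize}
\end{definition}

Condition (B) holds in particular when (V2) is read item by item, as $\delta_b(j)\ge2$ for $j\le R_b$. This is the reading used in \cite[Lemma~2]{LJC}.

\begin{theorem}\label{thm.main}
In a valid regular Market, the algorithm above returns a solution with the following properties.
\begin{enumerate}
\item It is computed in $O(n^2\log V)$ steps.
\item Every basket costs exactly as much as its owner's endowment, every buyer's basket is restricted, and all Good, Right and Money is distributed.
\item $p=q$.
\item Every trader's basket has maximum utility among its feasible baskets, and hence also among its restricted feasible baskets.
\end{enumerate}
\end{theorem}

\begin{proof}
The first lemma disposes of the budgets and the second of the running time.

\begin{lemma}\label{l.half}
If $\gamma\ge1$ and the first $x$ bids of buyer $b$ are all at least $\gamma$, then $\gamma x<M_b/2$.
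\end{lemma}
\begin{proof}
Summing these bids gives $\gamma x\le v_b(x)\le v_b(\gamma x)$. By (V3), this forces $\gamma x<M_b/2$.
\end{proof}

\begin{lemma}\label{l.select}
Selection ends after at most $1+n\ln V$ rounds, and the winning bids of each buyer $b$ are then exactly its first $x_b$ bids.
\end{lemma}
\begin{proof}
By (A), the winning bids of $b$ are its first $w_b$ bids, for some numbers $w_b$ with sum $V$. Suppose that $x_b\le w_b$ for all $b$ before a round, as is true initially. The differences $w_b-x_b$ sum to $k$, so one of them is at least $h$. Thus one of the compared bids is winning, and so is the highest-ranked one. The round therefore preserves $x_b\le w_b$, and equality holds for all $b$ once $k=0$. Each round removes at least a $1/n$ fraction of $k$, so $k\le Ve^{-t/n}$ after $t$ rounds. This is below $1$ for $t>n\ln V$.
\end{proof}

We now check the four points. By Lemma~\ref{l.select}, $c$ is the lowest winning bid, so $c\ge2$ by (B).

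(1) Each round takes $O(n)$ steps, and Lemma~\ref{l.select} bounds the number of rounds.

(2) Lemma~\ref{l.half} gives $px_b\le cx_b<M_b/2$. So the basket of $b$ contains a positive amount of Money and is restricted. By construction, each basket costs as much as its owner's endowment. Together the baskets contain $V$ Couples and $(m+qV-cV)+pV=m$ units of Money.

(3) Both prices are $c/2$.

(4) The first $x_b$ bids of $b$ are at least $c$ and its other bids are at most $c$. Hence $z=x_b$ maximizes $v_b(z)-cz$, and $b$ attains the bound \eqref{eq.U}. Each seller attains its bound $pG_s$.
\end{proof}

\section{Guarantees of the Ascending Auction}\label{sec.auction}

Lemma~\ref{l.half} also gives a short analysis of the auction of \cite{LJC}, which we restate in our notation.

\medskip\noindent
\textbf{Start.} Put $p=q=1$; throughout, $c=p+q$. No Couple has a holder, and buyer $b$ has $M_b+qR_b$ units of \emph{cash}. In each \emph{iteration}, a Couple is \emph{cheap} and carries the price $c$ until it is bought. After that it is \emph{dear} and carries the price $(1+\epsilon)c$.

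\medskip\noindent
\textbf{Round.} The buyers are visited in turn. Buyer $b$, holding $x_b$ Couples, finds its \emph{ideal} number of Couples at price $c$, with its cash plus $cx_b$ as the budget. We resolve ties toward the larger number. If the ideal number is at least $x_b$, then $b$ makes an \emph{Outbid}: it buys cheap Couples for $(1+\epsilon)c$ each, its own first, until it has the ideal number of dear Couples or no cheap one remains. The previous holder of each Couple is paid $c$; if there is none, the seller of its Good is paid $p$. In restricted trading, $b$ must also keep at least $q(R_b-x_b)$ in cash.

\medskip\noindent
\textbf{Price update.} As soon as no cheap Couple remains, $p$ and $q$ are multiplied by $1+\epsilon$, each trader is credited in cash with the rise in the price of its endowment, and a new iteration begins.

\medskip\noindent
\textbf{End.} After a round without a purchase, cash is exchanged for Money. The system keeps any Money left over.

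\begin{theorem}\label{thm.auction}
Let $0<\epsilon<1$, let the Market be valid and regular, and count each Outbid as one step. In both restricted and unrestricted trading, the auction returns a solution with the following properties.
\begin{enumerate}
\item It is computed in $O(n^2\log V\,(1+\log_{1+\epsilon}m))$ steps.
\item Every buyer's basket is restricted. With each Couple counted at the price it carries, every basket costs exactly as much as its owner's endowment.
\item $p=q$.
\item At the final prices, every trader obtains at least a $1-\epsilon$ fraction of its best feasible utility.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d_b(\gamma)$ be the number of bids of $b$ that are at least $\gamma$. By (A), it is the largest maximizer of $v_b(z)-\gamma z$ over $\{0,\dots,V\}$, and binary search finds it in $O(\log V)$ steps. Put $\gamma_b=c$ if $b$ has bought in the current iteration and $\gamma_b=c/(1+\epsilon)$ otherwise, so that $1<\gamma_b\le c$. We claim that, between Outbids,
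\begin{equation}\label{eq.inv}
x_b\le d_b(\gamma_b)\quad\text{and}\quad b\text{ has cash }M_b+qR_b-(1+\epsilon)\gamma_bx_b .
\end{equation}
This holds at the start. It is preserved when $b$ loses a cheap Couple. It is also preserved by a price update, which leaves $\gamma_b$ unchanged whenever $x_b>0$. When $b$ is visited, Lemma~\ref{l.half} shows that $\gamma_bx_b$ and $c\,d_b(c)$ are both below $M_b/2$. Its budget is at least $M_b+qR_b-\epsilon\gamma_bx_b$, so it covers $d_b(c)$ Couples with more than $qR_b$ to spare. The ideal number is therefore $d_b(c)$, and the Outbid preserves \eqref{eq.inv}. By \eqref{eq.inv} and Lemma~\ref{l.half}, cash stays above $qR_b$, so the rule for restricted trading never binds.

(1) A buyer who buys either ends the iteration or holds $d_b(c)$ dear Couples for the rest of it. So each buyer buys at most once per iteration, and an iteration has at most $n+1$ rounds of $O(n\log V)$ steps each. By Lemma~\ref{l.half}, a purchase requires $c<m/2$. Hence there are at most $1+\log_{1+\epsilon}m$ iterations.

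(2) At the end a cheap Couple is available and nobody buys it, so $x_b\ge d_b(c)$ for all $b$. This cannot happen in the first iteration, where by (B) it would make all $V$ Couples dear. So all Good has been sold, and seller $s$ has cash $pG_s$. As $(1+\epsilon)\gamma_b\ge c$, the total cash is at most $m+qV-cV+pV=m$, and there is enough Money to exchange it. The Couples of $b$ carry the price $(1+\epsilon)\gamma_b$, so \eqref{eq.inv} gives the stated equality and feasibility at the final prices. Also $px_b\le\gamma_bx_b<M_b$.

(3) The two prices start equal and are raised together.

(4) Sellers attain their bound $pG_s$. For a buyer, $d:=d_b(c)\le x_b\le d_b(\gamma_b)$ gives
\[
v_b(x_b)-\gamma_bx_b\ \ge\ v_b(d)-\gamma_bd\ \ge\ v_b(d)-cd .
\]
By \eqref{eq.U} and \eqref{eq.inv}, its utility is at least $U_b-\epsilon\gamma_bx_b$. This exceeds $(1-\epsilon)U_b$ because $\gamma_bx_b<M_b\le U_b$.
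\end{proof}

\begin{remark}
Assertion 2 in \cite{LJC} does not specify how a dear Couple is priced. The system ends with exactly $\epsilon c$ units of Money for each dear Couple. Returning this amount to the holders makes the equality in point 2 hold at the uniform final price $c$, and preserves the other points.
\end{remark}

\section{Effect of Dropping Regularity}

It remains to justify the two conditions of regularity. The obstruction lies in the Market itself and does not depend on the algorithm.

\begin{theorem}\label{thm.false}
There are two valid Markets, one satisfying \textup{(B)} and one satisfying \textup{(A)}, with the following property. In unrestricted trading with $\epsilon<1/53$, no solution with $p=q$ gives every trader a $1-\epsilon$ fraction of its best feasible utility.
\end{theorem}

\begin{proof}
Both Markets have a single seller.

\emph{Without} (A). Let $V=3$, and take two buyers with $R_1=2$, $R_2=1$, $M_b=21$ and $D_b=3$. Both value $0,1,2,3$ items at $0,4,6,10$, and $v_b(x)=v_b(\min\{\lceil x\rceil,3\})$ for other $x$. These utilities are subadditive, the Market is valid, and every bid is at least $2$. The total utility of any solution is at most $42+10=52$.

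Let $p\le3$. Buyer 1 can obtain $25$ with one item and $31-4p$ with three, so its optimum is at least the average $28-2p$. Buyer 2 can obtain $25-p$ with one item, and the seller can obtain $3p$. For $p>3$, the three traders can obtain $25$, $21$ and $9$. In both cases the optima sum to at least $53$, and $53(1-\epsilon)>52$.

\emph{Without} (B). Let $V=2$. Buyer 1 has $R_1=D_1=2$, $M_1=9$ and $v_1(x)=4\min\{x,1\}$. Buyers 2 and 3 have $R_b=0$, $D_b=1$, $M_b=1/2$ and $v_b(x)=\frac34\min\{x,1\}$. The utilities are concave and the Market is valid. At any prices $p=q$, buyer 1 can obtain $13$ with one item.

Let $p\le1/4$. All three buyers can afford an item, but one of them gets none. If it is buyer 1, it has utility at most $19/2$ against an optimum of at least $13$. Otherwise it has at most $1/2$ against at least $3/4$. Both ratios are below $3/4$. For $p>1/4$, buyers 2 and 3 cannot afford an item, so the total utility is at most $10+4=14$. These two buyers and the seller can each obtain $1/2$. The optima thus sum to at least $29/2$, and $\frac{29}{2}(1-\epsilon)>14$.
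\end{proof}

\section{Conclusion}

In a valid regular Market, budgets do not bind at the relevant prices. An exact equilibrium is obtained by serving the $V$ highest bids and dividing the lowest of them equally between the prices of Good and Right. The same observation accounts for the guarantees of the ascending auction, and neither condition of regularity can be omitted. We have treated a single Market only; the results of \cite{LJC} on frustration over a sequence of Markets are outside the scope of this note.

\end{document}
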